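\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\newtheorem*{definition}{Definition}
\newtheorem{step}{Step}

\title{High-precision computation of mean and partial Hausdorff distances between sets of non-intersecting line segments with near-linear work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the mean Hausdorff distance between two sets of $n$ non-intersecting line segments with $b$-bit coordinates, $b\ge\log n$, can be computed with error at most $2^{-b}$ in $b^{O(1)}$ time on $n$ processors of a CREW-PRAM. The same holds for the partial (percentile) Hausdorff distance, except that for a disconnected set the percentile may also be off by $2^{-b}$. These distances depend on up to $\Theta(n^2)$ intersections of one set with the Voronoi diagram of the other, which the algorithm never enumerates.

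Both results follow from a general theorem. The product of two bounded piecewise algebraic functions, given on unrelated subdivisions of a square into $n$ curved pieces of constant complexity with $b$-bit coefficients, can be integrated with the same error and within the same bounds. Near-linear algorithms were known for polynomials on straight-edge subdivisions. We also show that computing the quadratic mean distance exactly, by arithmetic operations and roots of bounded degree, takes $\Omega(n^2/\log n)$ steps.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic task in pattern recognition is to express by one number how much two shapes differ. The classical choice is the \emph{Hausdorff distance}. Its directed version is $d_H(P,Q)=\max_{p\in P}d(p,Q)$, where $d(p,Q)$ is the Euclidean distance from $p$ to the nearest point of $Q$. A single stray point can determine this value, so applications often replace the maximum by an average~\cite{DJ} or by a percentile~\cite{HKR}. For a set $P$ of curves of total length $|P|$ this gives the \emph{mean Hausdorff distance} of order $k$ and the \emph{partial Hausdorff distance} for the fraction $q\le1$:
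\begin{align*}
M_k(P,Q)&=\Bigl(\frac1{|P|}\int_P d(p,Q)^k\,d\ell\Bigr)^{1/k},\\
H_q(P,Q)&=\min\bigl\{\delta\ge0:\ |\{p\in P: d(p,Q)\le\delta\}|\ge q|P|\bigr\}.
\end{align*}
Undirected versions are obtained by combining the two directions.

For two sets of $n$ non-intersecting line segments, Alt, Behrends and Bl\"omer~\cite{ABB} compute $d_H$ in $O(n\log n)$ time, and Alt and Scharf~\cite{AS} compute it in $O(\log^2n)$ time on $O(n)$ processors. In this paper we obtain bounds of the same kind for $M_k$ and $H_q$. For polylogarithmically many bits of input and output precision, $n$ processors and polylogarithmic time suffice. The resulting sequential bound is new as well. We know of no earlier algorithm whose running time is subquadratic in $n$ and polynomial in the number of bits.

Let us recall why the maximum is easier. The algorithms of~\cite{ABB,AS} (1)~construct the Voronoi diagram of $Q$, (2)~find on each Voronoi edge its first and last intersection with $P$, and (3)~evaluate $d(\cdot,Q)$ at these $O(n)$ points and at the endpoints of $P$. For a mean, no intersection can be left out, because the formula for the integrand changes at each of them. Tracing $P$ through the diagram may therefore take quadratic time. Sampling $P$ avoids this, but the number of samples grows exponentially with the number of correct bits.

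Several methods process the intersections of two sets of \emph{straight} segments, each free of crossings, without listing them. Chazelle et al.~\cite{CEGS} partition the intersecting pairs into complete bipartite graphs of total size $O(n\log^2n)$. Iacono, Khramtcova and Langerman~\cite{IKL} support binary search among the intersections along a segment. Closest to our work, Moroz and Aronov~\cite{MA} integrate the product of two piecewise polynomial functions on different triangulations with $O(n\log^4n)$ arithmetic operations, and ask which other classes of functions can be handled. They use fast multipoint evaluation, which needs the contribution of an intersection to be a rational function of the two edges. This fails already for a line and a parabolic Voronoi edge.

We treat all piecewise algebraic functions, on curved subdivisions, to any prescribed precision. Fix a constant $\kappa$. All implicit constants may depend on it.

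\begin{definition}
A set is \emph{simple} if it is given by a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$ with integer coefficients. A function is simple if its graph is.

A \emph{piecewise algebraic function} of size $n$ consists of at most $n$ pairwise disjoint simple subsets of $[0,1]^2$, its \emph{pieces}, each with a simple function into $[-1,1]$. It is zero outside its pieces.

An \emph{arc} is a continuous simple function from a subinterval of $[0,1]$ into $[0,1]$, identified with its graph. A family of arcs is \emph{non-crossing} if any two members $r,r'$ satisfy $r\le r'$ throughout their common domain or $r\ge r'$ throughout it.
\end{definition}

Non-crossing arcs may touch or overlap. Our integrals reduce to the following problem.

\begin{problem}[Dominance Integral Problem]
We are given non-crossing families $A$ and $B$ of red and blue arcs, a rational polynomial $\psi_r(x,y)$ for each arc $r$, called its \emph{weight}, and a relation ${\prec}\in\{<,\le,>,\ge\}$. Compute for every $r\in A$ the sum
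\[
\sum_{s\in B}\ \int_{\{x:\ r(x)\prec s(x)\}}\psi_r(x,r(x))\,\psi_s(x,s(x))\,dx .
\]
\end{problem}

Each integral is taken within the common domain of the two arcs. As in the fast multipole method~\cite{GR}, we will replace a group of arcs by a short list of moments. This works where an arc of the other color crosses the whole group transversally. The obstacle is near-tangency, which can be abundant: the cubics $y=(x-c)^3$ are pairwise disjoint, yet one line touches all of them.

Two geometric facts remove this obstacle. First, a non-crossing family can be cut, with few cuts per arc, into \emph{bundles} in which the gap between any two arcs is nearly constant, even at complex arguments (Lemma~\ref{la:cuts}). Second, a further arc is nearly tangent to the members of a bundle in only $O(1)$ places at each scale, however large the bundle is (Lemma~\ref{la:tangent}).

In the following theorems $b\ge\log_2 n$ is an upper bound on the bit length of the input numbers, and we assume that it exceeds a suitable constant. The algorithms are deterministic and run on a CREW-PRAM. Sequentially they take $n\,b^{O(1)}$ bit operations.

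\begin{theorem}
\label{th:dom}
For $n$ arcs with weights of degree at most $b$, all sums of the dominance integral problem can be computed with error at most $2^{-b}$ in $b^{O(1)}$ time on $n$ processors.
\end{theorem}

\begin{theorem}
\label{th:overlay}
Let $f$ and $g$ be piecewise algebraic functions of size $n$. The integrals $\iint_R fg\,dx\,dy$, for all pieces $R$ of $f$, can be computed with error at most $2^{-b}$ in $b^{O(1)}$ time on $n$ processors. If the pieces of $f$ are one-dimensional, the same holds for the line integrals $\int_R fg\,d\ell$.
\end{theorem}

Theorem~\ref{th:overlay} yields, for instance, the $L_2$-distance of two piecewise algebraic functions. It also transfers cell masses from one curved mesh to another without constructing their overlay. Combined with the Voronoi diagram it gives the announced result.

\begin{theorem}
\label{th:hd}
Let $P$ and $Q$ be sets of at most $n$ line segments of positive length in $[0,1]^2$, such that segments of the same set meet only at endpoints. Let $k\ge1$ be a fixed integer and $q\in(0,1]$ a $b$-bit number. In $b^{O(1)}$ time on $n$ processors one can compute
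\begin{enumerate}
\item $M_k(P,Q)$ with error at most $2^{-b}$;
\item a number $\delta$ with $H_{q-2^{-b}}(P,Q)\le\delta\le H_q(P,Q)+2^{-b}$;
\item $H_q(P,Q)$ with error at most $2^{-b}$, if $P$ is connected.
\end{enumerate}
\end{theorem}

Unlike the results of~\cite{ABB,AS,MA}, Theorem~\ref{th:hd} has no exact counterpart in the usual algebraic model.

\begin{theorem}
\label{th:lower}
An algorithm that computes $M_2(P,Q)$ exactly, using rational constants, comparisons, arithmetic operations and roots of polynomials of bounded degree, needs $\Omega(n^2/\log n)$ steps. This holds even for non-intersecting axis-parallel segments with $O(\log n)$-bit coordinates.
\end{theorem}

\section{Algebraic Functions and Dyadic Intervals}
\label{sec:tools}

This section collects the standard tools that the algorithm uses.

\paragraph{Simple Objects.}
We rely on quantifier elimination and root bounds in constant dimension and degree~\cite{BPR}. Consider a first-order formula of constant size over the reals with $L$-bit coefficients. The set it defines is simple, for a larger $\kappa$, has $O(L)$-bit coefficients, and can be computed in $L^{O(1)}$ time. A number defined by such a formula can be approximated to $m$ bits in $(L+m)^{O(1)}$ time. If it is not zero, its absolute value lies between $2^{-O(L)}$ and $2^{O(L)}$. We nest such definitions only to constant depth.

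\paragraph{Algebraic Functions.}
Let $D(x,R)$ be the closed complex disk with center $x$ and radius $R$. A holomorphic function $f$ is \emph{algebraic of bounded degree} if $F(z,f(z))=0$ for some nonzero complex polynomial $F$ of degree $O(1)$. Sums, products, quotients and derivatives of such functions are again of this kind. They behave locally like polynomials; see~\cite{RY} for inequalities of this type.

\begin{lemma}
\label{la:alg}
Let $x$ be real and let $f\not\equiv0$ be holomorphic on $D(x,R)$ and algebraic of bounded degree. There is an integer $C\ge1$, depending only on the degree, with the following properties.
\begin{enumerate}
\item[(a)] $f$ has at most $C$ zeros, counted with multiplicity. If it has none, then $|f(z)/f(x)-1|\le C|z-x|/R$ on $D(x,R/2)$.
\item[(b)] Some complex polynomial $u$ of degree at most $C$ satisfies $|u|\le|f|\le C|u|$ on $D(x,R/2)$.
\item[(c)] If $\rho\le R/2$ and $|f|\le M$ on $[x-\rho,x+\rho]$, then $|f(z)-f(x)|\le CM|z-x|/\rho$ on $D(x,\rho)$.
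\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $f$ is not constant. It then takes every value at most $p=O(1)$ times. By~\cite[Theorem~5.1]{Hay}, a holomorphic function $f$ on the unit disk that has no zeros and takes every value at most $p$ times satisfies
\[
|f(z)|\le|f(0)|\Bigl(\frac{1+|z|}{1-|z|}\Bigr)^{2p}.
\]
So a zero-free $f$ satisfies $|f|\le9^p|f(x)|$ on $D(x,R/2)$, and the Schwarz lemma gives~(a).

For (b), divide $f$ by the monic polynomial with the same zeros, and apply the same bound to the quotient and its reciprocal.

All norms on polynomials of degree at most $C$ are equivalent. Hence, under the hypothesis of (c), part (b) gives $|f|=O(M)$ on $D(x,\rho)$. The Schwarz lemma gives (c), after enlarging $C$.
\end{proof}

We also use two classical error bounds.
\begin{itemize}
\item Let $f$ be holomorphic with $|f|\le M$ on $D(x,R)$. Its interpolation polynomial at any $N$ points of $D(x,R/5)$ is within $2M2^{-N}$ of $f$ on $D(x,R/5)$. This is immediate from Hermite's remainder formula.
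\item Let $f$ be holomorphic with $|f|\le M$ for $R/2\le|z-x|\le2R$. The trapezoidal rule with $N$ nodes computes $\oint_{|z-x|=R}f\,dz$ with error $O(MR2^{-N})$~\cite{TW}.
\end{itemize}

\paragraph{Dyadic Intervals.}
A \emph{dyadic interval} arises from $[0,1]$ by repeated halving. These intervals play the role of the nodes of a segment tree. For an interval $I$ with midpoint $x_I$, write $D_I(\lambda)=D(x_I,\lambda|I|)$, and let $I(\lambda)$ be the real diameter of this disk. If $J\subseteq I$ and $\lambda\ge1$, then $D_J(\lambda)\subseteq D_I(\lambda)$.

\begin{lemma}
\label{la:whitney}
Let $r$ be a simple function on a subinterval of $[0,1]$, let $K\ge300$ be a constant, and let $h=b^{O(1)}$. In $b^{O(1)}$ time one can find $O(h)$ interior-disjoint dyadic intervals $I$ of length at least $2^{-h}$ that cover the domain of $r$ up to length $O(2^{-h})$, such that $I(2K)$ lies in the domain and $r$ extends holomorphically to $D_I(2K)$. For any $m=b^{O(1)}$ one can compute, in $b^{O(1)}$ time, a rational polynomial within $2^{-m}$ of $r$ on $D_I(60)$.
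\end{lemma}

\begin{proof}
Take a squarefree polynomial $F(x,y)$ that vanishes on the graph of $r$. Mark the ends of the domain, the discontinuities of $r$, and the real parts of the complex zeros of the leading coefficient and the discriminant of $F$ with respect to $y$. This gives $O(1)$ marks.

Choose the maximal dyadic intervals $I$ in the domain with $|I|\ge2^{-h}$ for which $I(2K)$ contains no mark. There are $O(1)$ of each length, and every uncovered point is within $O(2^{-h})$ of a mark. Over $D_I(2K)$ the roots of $F$ are distinct holomorphic functions, and $r$ is one of them.

The maximum of $|r|$ on $I(K)$ is at most $2^{b^{O(1)}}$, and by Lemma~\ref{la:alg}(c) so is its maximum on $D_I(K)$. It remains to interpolate $r$ at $b^{O(1)}$ equally spaced points of $I$, using values accurate to $b^{O(1)}$ bits.
\end{proof}

\section{A Parallel Algorithm for the Dominance Integral Problem}
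\label{sec:algo}

Let $C$ be the constant of Lemma~\ref{la:alg} for a degree that covers the arcs, their differences shifted by constants, and the derivatives of these. Put $K=720C$. We use dyadic intervals of length at least $2^{-h}$, where $h=b^{O(1)}$ is chosen in Section~\ref{sec:proof}, as are all numerical precisions.

Steps~2 and~3 apply a \emph{test} to a dyadic interval. If the interval fails, its two halves are tested recursively. A failing interval of length $2^{-h}$ is \emph{dropped}: we ignore what the arcs in question contribute over it.

\begin{step}
Cut every arc into subarcs over the intervals of Lemma~\ref{la:whitney}. In the weight of each subarc $r$, substitute an approximating polynomial for $y=r(x)$, so that the weight becomes a polynomial $\psi_r(x)$. For each interval $I$ and each color, sort the subarcs over $I$ from bottom to top into a \emph{list}.
\end{step}

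The order of a list is valid on all of $I(2K)$, because the original arcs are defined there and do not cross. We keep using the extension of a subarc beyond its own interval.

The next step cuts a subarc wherever its gap to another member of its list changes quickly. Choose $m_0=O(b+h)$ such that, at the midpoint of any of our intervals, two arcs either agree or differ by more than $2^{-m_0}$.

\begin{step}
For each subarc $r$ in parallel, test its interval. An interval $J$ is tested as follows.
\begin{enumerate}
\item For $m=0,\dots,m_0$, find by binary search in the list of $r$ the highest member $r'$ with $r'(x_J)\le r(x_J)+2^{-m}$ and the lowest member $r'$ with $r'(x_J)\ge r(x_J)-2^{-m}$.
\item $J$ passes if every $r'$ found satisfies $|r'-r|\le2|r'(x_J)-r(x_J)|$ on $J(K)$.
\end{enumerate}
Cut $r$ into subarcs over the intervals that pass. The subarcs over one interval that come from one list form a \emph{bundle}. Sort each bundle.
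\end{step}

\begin{lemma}
\label{la:bundle}
Let $e$ be the difference of two members of a bundle over $J$. Then $|e(z)|\le2|e(z')|$ for all $z,z'\in D_J(60)$. In particular, $e$ vanishes identically or has no zero in this disk.
\end{lemma}

\begin{proof}
Let $e=r''-r$ with $r''$ above $r$. If $e(x_J)>0$, choose $m$ with $2^{-m-1}<e(x_J)\le2^{-m}$. Otherwise choose $m=m_0$. The highest member $r'$ found for $r$ and this $m$ is at least as high as $r''$, and $r'(x_J)-r(x_J)\le2e(x_J)$. Since $J$ passed, $0\le e\le r'-r\le4e(x_J)$ on $J(K)$. By Lemma~\ref{la:alg}(c), on $D_J(60)$ we have
\[
|e(z)-e(x_J)|\le\frac{240C}{K}\,e(x_J)=\frac{e(x_J)}3 . \qedhere
\]
\end{proof}

Two dyadic intervals that overlap are nested. It therefore suffices to match every subarc against the bundles of the other color that span it. This pairing of short and long objects, and the rank intervals below, follow the segment tree algorithms of~\cite{CEGS,AS}.

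\begin{step}
For each subarc $s$, over an interval $J_0$, and each bundle of the other color whose interval contains $J_0$ (properly, if $s$ is red), test $J_0$. An interval $J$ is tested as follows.
\begin{enumerate}
\item Find by binary search the members of the bundle that are strictly below $s$ on all of $J$, and those that are strictly above. The remaining members meet $s$ over $J$. They form the \emph{rank interval} of $J$.
\item If the rank interval is empty, or its members coincide with $s$, then $J$ passes.
\item Otherwise let $r_0$ be its lowest member and $\varphi=s-r_0$. Then $J$ passes, and is called \emph{transversal}, if $|\varphi'|\le2|\varphi'(x_J)|$ on $J(K)$.
\end{enumerate}
\end{step}

By Lemma~\ref{la:bundle}, if one member of the rank interval coincides with $s$, then all do. In the last case $\varphi$ therefore has a zero but does not vanish identically, so $\varphi'\not\equiv0$.

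Over a transversal interval, all intersections are described by one series, which is a form of Lagrange's inversion formula.

\begin{lemma}
\label{la:lagrange}
Let $J$ be transversal. Every member $r$ of its rank interval meets $s$ at exactly one $x_r\in J$, and $s-r$ changes sign there in the same direction for all $r$. We have $|r-r_0|\le|\varphi|/2$ for $15|J|\le|z-x_J|\le60|J|$. With $x_0=x_{r_0}$,
\begin{equation}
\label{eq:lagrange}
\int_{x_0}^{x_r}\psi_r\psi_s\,dx=\sum_{m\ge1}\frac1{2\pi i\,m}\oint_{|z-x_J|=30|J|}\psi_r\psi_s\Bigl(\frac{r-r_0}{\varphi}\Bigr)^m dz .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=|\varphi'(x_J)|>0$, and let $x_0\in J$ be a zero of $\varphi$. By Lemma~\ref{la:alg}(c), $|\varphi'-\varphi'(x_J)|\le a/2$ on $D_J(60)$. On this disk, therefore,
\[
\tfrac12a|z-x_0|\le|\varphi(z)|\le\tfrac32a|z-x_0| .
\]
Let $e=r-r_0$. At a point of $J$ where $r$ meets $s$ we have $|e|=|\varphi|\le\frac32a|J|$. By Lemma~\ref{la:bundle}, $|e|\le3a|J|$ on all of $D_J(60)$. On the annulus, $|\varphi|\ge6a|J|$, which proves the stated inequality.

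By Rouch\'e's theorem, $s-r=\varphi-e$ has exactly one zero in $D_J(60)$, and this zero is simple. At the real points of the annulus $s-r$ has the sign of $\varphi$, which fixes the direction of the sign change.

Let $\Theta$ be an antiderivative of $\psi_r\psi_s$. The residue theorem and integration by parts give
\[
\Theta(x_r)-\Theta(x_0)=\frac1{2\pi i}\oint\Theta\cdot\Bigl(\log\bigl(1-\frac e\varphi\bigr)\Bigr)'dz=-\frac1{2\pi i}\oint\Theta'\log\bigl(1-\frac e\varphi\bigr)\,dz .
\]
Expanding the logarithm gives~\eqref{eq:lagrange}.
\end{proof}

Consider what $s$ and a member $r$ of the bundle contribute over a passing interval $J$. If $r$ lies below $s$, lies above it, or coincides with it, the contribution is $0$ or $\int_J\psi_r\psi_s\,dx$, according to $\prec$. Otherwise it is
\begin{equation}
\label{eq:contribution}
\pm\Bigl(\int_{x_0}^{c}\psi_r\psi_s\,dx-\int_{x_0}^{x_r}\psi_r\psi_s\,dx\Bigr),
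\end{equation}
where $c$ is an endpoint of $J$, and neither $c$ nor the sign depends on $r$.

We truncate~\eqref{eq:lagrange} after $N=b^{O(1)}$ terms, apply the trapezoidal rule with $N$ nodes, and expand $(r-r_0)^m$ binomially. The result is a linear combination of the values of $\psi_r,\psi_rr,\dots,\psi_rr^N$ at the nodes, with coefficients that do not depend on $r$.

\begin{step}
For each subarc $r$, compute an approximating polynomial $\tilde r$ by Lemma~\ref{la:whitney}. Form the \emph{moment vector} $v(r)$, which lists the coefficients of $\psi_r,\psi_r\tilde r,\dots,\psi_r\tilde r^N$.

Each interval that passed in Step~3 divides its bundle into at most three ranges of ranks. For each range, compute a linear form $\Lambda$ such that $\Lambda(v(r))$ approximates the contribution of every member $r$ of the range.
\end{step}

\begin{step}
For each blue bundle, compute the prefix sums of its moment vectors. For each range and form $\Lambda$ produced by a red subarc $s$, apply $\Lambda$ to the sum of the vectors in the range, and credit the result to $s$.

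For each red bundle, record every form $\Lambda$ at the first rank of its range, and $-\Lambda$ just after the last. Compute the prefix sums of these forms. For each member $r$, apply the prefix sum at its rank to $v(r)$, and credit the result to $r$.

For each red input arc, report the total credit of its subarcs.
\end{step}

\section{Proof of Theorem~\ref{th:dom}}
\label{sec:proof}

The main task is to show that few intervals fail the two tests. The bounds must not depend on the size of a list or bundle.

\begin{lemma}
\label{la:cuts}
For a given subarc, $O(b+h)$ intervals of each length fail in Step~2.
\end{lemma}

\begin{proof}
Let $r$ belong to a list over $I$. We consider the members $r'\not\equiv r$ above $r$; those below are symmetric. There is a number $\theta=2^{-O(b+h)}$ such that $\max_J(r'-r)\ge\theta$ for all these $r'$ and all dyadic $J\subseteq I$ of length at least $2^{-h}$. On $I(K)$, the functions $p=r'-r+\theta$ form an increasing sequence with values in $[\theta,2]$.

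Go through the sequence in order. Make its first function a \emph{representative}, and likewise each function that exceeds $6C$ times the latest representative somewhere on $I(K)$. Then each $p$ has a representative $p^*$ with
\begin{equation}
\label{eq:sandwich}
p^*\le p\le6Cp^*\qquad\text{on }I(K).
\end{equation}

We count the representatives by a volume argument. Let $\Omega(p)$ be the set of real polynomials $w$ of degree at most $C$ with $|w|\le p$ on $I(K)$. It is a symmetric convex body in $\mathbb R^{C+1}$.

Let $p_1\le p_2$ be consecutive representatives, with $p_2(x)>6Cp_1(x)$ at some point $x$. Take the polynomial that Lemma~\ref{la:alg}(b) gives for $p_2$ on $D_I(K)$. Up to sign, its real or its imaginary part is a polynomial $u\in\Omega(p_2)$ with $u(x)\ge p_2(x)/(2C)>3p_1(x)$. The body $(\Omega(p_1)+u)/2$ lies in $\Omega(p_2)$. It is disjoint from $\Omega(p_1)$, since all its members exceed $p_1$ at $x$. Thus
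\[
\operatorname{vol}\Omega(p_2)\ge(1+2^{-C-1})\operatorname{vol}\Omega(p_1).
\]
All the bodies lie between $\Omega(\theta)$ and $\Omega(2)=(2/\theta)\,\Omega(\theta)$. So there are $O(\log(2/\theta))=O(b+h)$ representatives. Together they have a set $Z$ of $O(b+h)$ zeros in $D_I(2K)$.

Put $T=96C^3K$. All but $O(b+h)$ dyadic intervals $J\subseteq I$ of any given length satisfy $T|J|\le|I|$ and $D_J(T)\cap Z=\emptyset$. We show that no $r'$ makes such a $J$ fail.

By Lemma~\ref{la:alg}(a), each representative satisfies $p^*\le2Cp^*(x_J)$ on $J(T/2)$. By~\eqref{eq:sandwich}, each $p$ satisfies $p\le12C^2p(x_J)$ there. Lemma~\ref{la:alg}(c) now gives $|p-p(x_J)|\le p(x_J)/4$ on $J(K)$. Let $e=r'-r=p-\theta$, and let $E\ge\theta$ be the maximum of $e$ on $J(K)$. Then
\[
E\le e(x_J)+\frac{e(x_J)+E}4 ,
\]
so $E\le\frac53e(x_J)$, as the test requires.
\end{proof}

\begin{lemma}
\label{la:tangent}
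For a given subarc and bundle, $O(1)$ intervals of each length fail in Step~3.
\end{lemma}

\begin{proof}
Let $s$ lie over $J_0$, and put $T=2CK$. It suffices to consider lengths $\rho\le|J_0|/T$. If an interval $J$ of length $\rho$ fails, then $\varphi'$ has a zero in $D_J(T)$. Otherwise Lemma~\ref{la:alg}(a) would give $|\varphi'|\le\frac32|\varphi'(x_J)|$ on $J(K)$.

Call $x\in J_0$ a \emph{near-tangency} if, for some member $r$ of the bundle, the function $\varphi=s-r\not\equiv0$ vanishes at $x$ and $\varphi'$ has a complex zero within distance $(T+1)\rho$ of $x$. Every failing interval of length $\rho$ contains a near-tangency. Different near-tangencies may come from different members. We show that they nevertheless force zeros of one and the same derivative.

\medskip
\noindent\emph{Claim.} For every $m$ there is a constant $T_m$ with the following property. Let $x_1,\dots,x_m$ be near-tangencies, with functions $\varphi_1,\dots,\varphi_m$, whose pairwise distances lie between $T_m\rho$ and $|J_0|/T_m$. Let $\Delta$ be their diameter. Then $\varphi_1'$ has at least $m$ zeros, counted with multiplicity, within distance $2\Delta+(T+1)\rho$ of $x_1$.

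\medskip
For $m=1$ this is the definition. Let $m>1$, and assume the claim for all smaller values. If it fails for $m$, there is a sequence of counterexamples, taken over all inputs of the given degree, in which the candidate for $T_m$ tends to infinity. Translate and scale the $x$-axis so that $x_1=0$ and $\Delta=1$. Then $\rho\to0$ and $|J_0|\to\infty$.

Scale the $y$-axis so that the maximum of $|\varphi_1'|$ on $D(0,3)$ is $1$. By Lemma~\ref{la:alg}(b), its maximum on $D(0,1)$ is then bounded below by a positive constant. By Montel's theorem we may pass to a subsequence in which $\varphi_1'$ converges, locally uniformly on $|z|<3$, to a function $\Phi\not\equiv0$. We may also assume that every $x_j$ converges.

The function $e_j=\varphi_1-\varphi_j$ is a difference of two members of the bundle, and $|e_j(x_j)|=|\varphi_1(x_j)|\le1$. By Lemma~\ref{la:bundle}, it vanishes identically or has no zero in $D(x_j,|J_0|)$. By Lemma~\ref{la:alg}(a), $e_j-e_j(x_j)$ tends to zero uniformly on $D(0,4)$. Hence $e_j'\to0$ on $D(0,3)$, and every $\varphi_j'$ has the same limit $\Phi$.

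Group the points $x_j$ by their limits. There are at least two groups, because $\Delta=1$. The induction hypothesis eventually applies to each group. For a group of $m'$ points containing $x_j$, it gives $m'$ zeros of $\varphi_j'$ that converge to the limit of the group. By Hurwitz's theorem, $\Phi$ has a zero of multiplicity at least $m'$ there. So $\Phi$ has at least $m$ zeros in $[-1,1]$. By Hurwitz's theorem again, $\varphi_1'$ eventually has at least $m$ zeros in $|z|<2$. This contradiction proves the claim.

\medskip
Now take $m=C+1$. By Lemma~\ref{la:alg}(a), no points as in the claim exist. So in any part of $J_0$ of length $|J_0|/T_m$, the near-tangencies are covered by at most $C$ intervals of length $2T_m\rho$. Altogether they meet $O(1)$ dyadic intervals of length $\rho$.
\end{proof}

\paragraph{Correctness.}
By Lemmas~\ref{la:whitney} and~\ref{la:cuts}, an input arc is cut into $(b+h)^{O(1)}$ subarcs. A bundle is determined by its color, its interval and the interval of its list. So each subarc is matched against at most $(h+1)^2$ bundles, and by Lemma~\ref{la:tangent} each match tests $O(h)$ intervals.

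Fix a red and a blue input arc. Apart from interval endpoints, every abscissa of their common domain is accounted for exactly once, unless it was left uncovered in Step~1 or dropped in Step~2 or~3. These exceptions have total length $(b+h)^{O(1)}2^{-h}$. The weights are at most $2^{O(b)}$ on the unit square. We can therefore fix $h=b^{O(1)}$ so that the exceptions change the integral of the pair by at most $2^{-3b}$. We choose the precision in Step~1 so that the substitution changes it by at most $2^{-3b}$, too.

After Step~1, the weights are bounded by some $W=2^{b^{O(1)}}$ on $|z|\le61$. By Lemma~\ref{la:lagrange}, the $m$-th integrand in~\eqref{eq:lagrange} is at most $W^22^{-m}$ on the annulus. Truncation and the trapezoidal rule thus cause an error of $O(W^22^{-N})$, which is below $2^{-4b}$ for a suitable $N=b^{O(1)}$.

At the nodes we have $|r|,|r_0|=O(1)$ by Lemma~\ref{la:alg}(c), and $|\varphi|\ge6|\varphi'(x_J)||J|\ge2^{-O(b+h)}$. So all coefficients of the linear combination are at most $2^{b^{O(1)}}$. Consequently $b^{O(1)}$ bits of precision for $\tilde r$, and then for the coefficients of $\Lambda$, make $\Lambda(v(r))$ correct up to $O(2^{-4b})$. These coefficients are computed from $\psi_s$ and from approximations of $s$, $r_0$, $x_0$ and the nodes. In particular, the first integral in~\eqref{eq:contribution} is a linear form in the coefficients of $\psi_r$.

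All these numbers can be taken to be dyadic rationals, and Step~5 is carried out exactly. Each pair of input arcs therefore incurs an error of $O(2^{-3b})$. Since $n\le2^b$, each reported sum has error at most $2^{-b}$.

\paragraph{Running Time.}
One processor per input arc handles its $b^{O(1)}$ subarcs, tests, moment vectors and linear forms. Each binary search makes $O(\log n)=O(b)$ comparisons of simple objects. The remaining operations are sorting and prefix sums on $n\,b^{O(1)}$ items of $b^{O(1)}$ bits each. They take $b^{O(1)}$ time on $n$ processors and need no concurrent writes. This proves Theorem~\ref{th:dom}.

\section{Proof of Theorem~\ref{th:overlay}}

A \emph{cell} is either an arc over an open interval or a \emph{trapezoid}
\[
\{(x,y):\ x\in I,\ \alpha(x)<y<\beta(x)\},
\]
where $\alpha<\beta$ are arcs over the open interval $I$. We first replace algebraic functions by polynomials. The construction refines geometrically towards the singularities, as in Yomdin's analytic parametrizations~\cite{Yom}. We need a version that omits only thin vertical strips, since a curve of integration could run inside any other thin region.

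\begin{lemma}
\label{la:approx}
Let $g:S\to[-1,1]$ be a simple function with $S\subseteq[0,1]^2$. In $b^{O(1)}$ time one can compute disjoint cells in $S$, each with a rational polynomial that is within $2^{-b}$ of $g$ on the cell, such that the rest of $S$ projects to a set of length at most $2^{-b}$ on the $x$-axis.
\end{lemma}

\begin{proof}
By cylindrical decomposition~\cite{BPR}, outside $O(1)$ vertical lines $S$ is a disjoint union of $O(1)$ cells on which $g$ is continuous. On an arc, $g$ is a simple function of $x$ and Lemma~\ref{la:whitney} applies. So let $S$ be a trapezoid. It suffices to achieve both bounds up to a constant factor.

For $\theta>0$, let $X_\theta$ be the set of those $x$ whose vertical fiber contains two points at distance at most $\theta$ at which $g$ differs by more than $2^{-b}$. On each fiber, $g$ is bounded, continuous and piecewise monotone, hence uniformly continuous. So $X_\theta$ shrinks to the empty set as $\theta\to0$, and for small $\theta$ it contains no interval of length $2^{-b}$. This condition on $\theta$ is a formula of constant size, so we can find $\theta=2^{-O(b)}$ that satisfies it. As $X_\theta$ has $O(1)$ components, its length is $O(2^{-b})$. We discard the part of $S$ above it.

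Let $F(x,y,w)$ be a squarefree polynomial that vanishes on the graph of $g$. Let $G(x,y)\not\equiv0$ be the product of its leading coefficient and its discriminant with respect to $w$. For all but $O(1)$ values of $x$, the polynomial $G(x,\cdot)$ has $O(1)$ complex zeros. The points of $[0,1]$ nearest to these zeros, in increasing order, define $O(1)$ simple functions $\xi_j(x)$.

Put $t_l=\theta\,(11/10)^l$, for $l=0,1,\dots$ until $t_l\ge1$. Cut $S$ along all the graphs $\xi_j$ and $\xi_j\pm t_l$. Also cut along the vertical lines at which one of these graphs ends or jumps, or begins or ceases to meet another one or the boundary of $S$. This gives $b^{O(1)}$ cells. The arcs among them are treated as before.

Consider a new trapezoid with boundaries $\alpha<\beta$. If it lies between some $\xi_j$ and $\xi_j\pm\theta$, then on each fiber $g$ is within $2^{-b}$ of its value at the midpoint. Otherwise, on each fiber, all zeros of $G(x,\cdot)$ are farther than $10(\beta-\alpha)$ from the midpoint. Then $g(x,\cdot)$ extends holomorphically to the disk of that radius. By Lemma~\ref{la:alg}(b) and the equivalence of norms, it is $O(1)$ on the disk of half that radius. Interpolation at $N=O(b)$ equally spaced interior points $y_1(x),\dots,y_N(x)$ of the fiber therefore has error at most $2^{-b}$.

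In both cases the approximation is an explicit polynomial in $y$ and in $O(b)$ simple functions of $x$ alone, namely $\alpha$, $1/(\beta-\alpha)$, and the values of $g$ at the nodes. Apply Lemma~\ref{la:whitney} to each of these functions, leaving total length at most $2^{-b}$ uncovered over all trapezoids. Cut the trapezoid at the endpoints of all the resulting intervals. On these intervals the functions are bounded by $2^{b^{O(1)}}$. Replacing them by polynomials accurate to $b^{O(1)}$ bits thus adds an error of at most $2^{-b}$.
\end{proof}

Apply the lemma, with $3b$ in place of $b$, to every piece of $g$. All resulting cells are disjoint. By continuity, of two disjoint cells one lies below the other over the whole common part of their intervals. So their bounding arcs form a non-crossing family $B$.

Write $[\cdot]$ for the indicator of a condition. Over its interval, a trapezoid has indicator $[y<\beta]-[y\le\alpha]$, and an arc $\alpha$ has indicator $[y\le\alpha]-[y<\alpha]$. The approximation of $g$ thus has the form
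\[
\tilde g(x,y)=\sum_{s\in B}\ \sum_{l\le b^{O(1)}}\gamma_{s,l}(x)\,y^l\,[\,y\prec_s s(x)\,],\qquad{\prec_s}\in\{<,\le\}.
\]
Here the $\gamma_{s,l}$ are polynomials, and a term is zero outside the domain of $s$.

\paragraph{Line Integrals.}
Up to finitely many points, each piece of $f$ splits into $O(1)$ smooth arcs with slope in $[-1,1]$ and $O(1)$ curves that become such arcs when the axes are exchanged. The latter are handled by a second run with the axes exchanged.

On an arc $r$ of the first kind we have to integrate $u_r(x)\,g(x,r(x))$, where $u_r(x)=f(x,r(x))\sqrt{1+r'(x)^2}$ is simple and bounded. By Lemma~\ref{la:whitney} we may cut $r$ and replace $u_r$ by a polynomial $\tilde u_r$, with error and uncovered length $O(2^{-3b})$. Then
\[
\int\tilde u_r(x)\,\tilde g(x,r(x))\,dx=\sum_l\sum_{s\in B}\int_{\{r\prec_s s\}}(\tilde u_r\,r^l)\,\gamma_{s,l}\,dx .
\]
This is one dominance integral problem for each $l$ and each of the two relations.

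\paragraph{Area Integrals.}
Treat $f$ in the same way as $g$. This gives a non-crossing family $A$ and terms $\phi_{r,j}(x)\,y^j\,[y\prec_r r(x)]$, each belonging to one piece of $f$. Multiply such a term by a term of $\tilde g$ and integrate over $y\in[0,1]$. With $m=j+l+1$, the result is
\[
\frac{\phi_{r,j}\,\gamma_{s,l}}{m}\,\min(r,s)^m=\frac{\phi_{r,j}\,\gamma_{s,l}}{m}\,\bigl(r^m[r<s]+s^m[r\ge s]\bigr).
\]
This gives two dominance integral problems for each pair $(j,l)$.

\medskip
In both cases, fix one piece of $f$ and one of $g$. The true and the approximate integrand are $O(1)$. They differ by $O(2^{-3b})$, except over a set of abscissas of length $O(2^{-3b})$. Summing over the pieces of $g$ gives an error of $O(2^{-2b})$ for each piece of $f$. There are $b^{O(1)}$ dominance integral problems, with $n\,b^{O(1)}$ arcs each. We solve them by Theorem~\ref{th:dom}, with $b$ replaced by a sufficiently large power of $b$. This proves Theorem~\ref{th:overlay}.

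\section{Proofs of Theorems~\ref{th:hd} and~\ref{th:lower}}

\begin{proof}[Proof of Theorem~\ref{th:hd}]
Add the sides of $[-2,3]^2$ to $Q$. This makes the Voronoi cells of the original sites bounded and does not change $d(\cdot,Q)$ on the unit square. The Voronoi diagram of $n$ segments that meet only at endpoints can be constructed in $O(\log^2n)$ steps on $O(n)$ CREW processors~\cite{GOY}. Each geometric primitive costs $b^{O(1)}$ bit operations.

Cut every Voronoi cell along the segments that join its vertices to their nearest points on its site. This gives $O(n)$ simple faces, edges and vertices. On each of them, $d(\cdot,Q)$ is the distance to a known point or line. Restricted to the unit square, the functions $(d(\cdot,Q)/2)^k$ and $[d(\cdot,Q)\le\delta]$ are therefore piecewise algebraic of size $O(n)$. Let $f=1$ on the open segments of $P$. Theorem~\ref{th:overlay} computes the line integrals of both functions over $P$ to any $O(b)$ bits. Since $|P|\ge2^{-O(b)}$, the first statement follows.

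For the second statement, let $\varepsilon=2^{-b}$, and let $\mu(\delta)$ be the fraction of $P$ within distance $\delta$ of $Q$. Compute $\mu(\delta)$ with error at most $\varepsilon/2$, and \emph{accept} $\delta$ if the result is at least $q-\varepsilon/2$. An accepted value is at least $H_{q-\varepsilon}$, and a rejected value is less than $H_q$. The value $2$ is accepted. Bisection on the multiples of $\varepsilon$ finds, in $O(b)$ rounds, an accepted $\delta$ such that $\delta=0$ or $\delta-\varepsilon$ is rejected. This $\delta$ is as required.

Finally, let $P$ be connected and $0<\varepsilon<q$. On $P$, the $1$-Lipschitz function $d(\cdot,Q)$ takes every value strictly between $H_{q-\varepsilon}$ and $H_q$. The points at which it does so have length at least $H_q-H_{q-\varepsilon}$. By the definition of $H_q$ and $H_{q-\varepsilon}$, they have length at most $\varepsilon|P|\le2n\varepsilon$. So the second statement, with $\varepsilon=2^{-3b}$, implies the third.
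\end{proof}

Straightness was used only to construct the Voronoi diagram. The theorem remains true when $P$ consists of disjoint simple curves whose union, together with its endpoints, is the shape. It also holds for curved $Q$ if $d(\cdot,Q)/2$ is supplied as a piecewise algebraic function of size $O(n)$. For Voronoi diagrams of curved objects see~\cite{ACV}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use integer coordinates, which can afterwards be scaled by a power of two. For $1\le i,j\le n$ put
\[
y_i=4n^2+ni,\qquad z_j=6n^2+2j-1,\qquad x_j=20n^2j,\qquad L=20n^2(n+1).
\]
Let $P$ consist of the segments $[0,L]\times\{y_i\}$. Let $Q$ consist of $[0,L]\times\{0\}$ and the segments $\{x_j\}\times[z_j,z_j+1]$. Put $w_{ij}=\sqrt{z_j(2y_i-z_j)}$, so that $w_{ij}\le y_i\le5n^2$.

On the $i$-th segment of $P$, the squared distance to $Q$ is $y_i^2-w_{ij}^2+(x-x_j)^2$ on the disjoint intervals $|x-x_j|\le w_{ij}$, and $y_i^2$ elsewhere. Hence
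\[
nL\cdot M_2(P,Q)^2=L\sum_iy_i^2-\frac43\sum_{i,j}w_{ij}^3 .
\]
Let $\mathbb F$ be the field generated over $\mathbb Q$ by all $w_{ij}$. It is a Galois extension. Every nontrivial automorphism negates some of the $w_{ij}$ and fixes the others, so it strictly decreases $\sum w_{ij}^3$. Thus $M_2(P,Q)^2$ generates $\mathbb F$.

The numbers $2y_i-z_j$ run exactly once through the odd numbers between $2n^2$ and $4n^2$. There are $\Omega(n^2/\log n)$ primes in this range, and at most $n$ of them divide some $z_j$. Each of the others divides exactly one of the integers $w_{ij}^2$, and divides it exactly once. These integers are therefore multiplicatively independent modulo squares. It follows that $\mathbb F$ has degree $2^{\Omega(n^2/\log n)}$.

One step of the algorithm multiplies the degree of the field generated by all numbers computed so far by at most a constant. The bound follows.
\end{proof}

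\section{Concluding Remarks}

We made no attempt to optimize the exponent of $b$, and the general algorithm is not meant to be implemented as it stands. For lines against parabolas and circles, which is all that Theorem~\ref{th:hd} needs, a much smaller exponent should be possible. It is also open whether the number of operations on a real RAM can be bounded by $n$ times a polynomial in $\log n$ and the output precision alone.

Crossings within $P$ are a real obstacle. Take $n$ points and $n$ lines with $O(\log n)$-bit coordinates. Let $P$ consist of the lines, clipped to a box, and let $Q$ consist of tiny segments at the points. A point and a line that are not incident have distance at least $n^{-O(1)}$. So a partial Hausdorff distance with $q=n^{-O(1)}$, computed to $O(\log n)$ bits, reveals whether some point lies on some line. This is Hopcroft's problem, which can be solved in $O(n^{4/3})$ time~\cite{CZ} but for which no near-linear algorithm is known.

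A natural next problem is to minimize the mean or partial Hausdorff distance of two sets of segments under translations or rigid motions. Theorem~\ref{th:hd} evaluates one placement quickly, but it does not bound the number of placements that have to be examined.

\end{document}
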